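# A short proof of the Bahadur–Kiefer representation for weakly dependent linear processes

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of Kulik's theorem that the sample quantiles of a weakly dependent linear process admit the Bahadur–Kiefer representation with the i.i.d. rate. One exponential inequality yields both the uniform law of the iterated logarithm and the bound on increments of the empirical process. No truncation, blocking or Gaussian approximation is needed, and the coefficients only have to be absolutely summable.

*Keywords:* Bahadur representation; empirical processes; exponential supermartingales; law of the iterated logarithm; linear processes; sample quantiles

## 1. Introduction

Let $\{\epsilon_i, i\in\mathbb Z\}$ be independent copies of a random variable $\epsilon$, and let

$$X_i=\sum_{k=0}^\infty c_k\epsilon_{i-k},\qquad 0<\sum_{k=0}^\infty|c_k|<\infty .$$

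Write $F$, $f$ and $Q(y)=\inf\{x:F(x)\ge y\}$ for the distribution function, density and quantile function of $X_1$. The empirical versions of $F$ and $Q$, based on $X_1,\dots,X_n$, are $F_n$ and $Q_n$. For $x\in\mathbb R$ and $y\in(0,1)$, put

$$\beta_n(x)=n^{1/2}(F_n(x)-F(x)),\qquad \alpha_n(y)=\beta_n(Q(y)),\qquad q_n(y)=n^{1/2}(Q(y)-Q_n(y)).$$

A *Bahadur–Kiefer representation* is an almost sure bound, uniform in $y$, on

$$R_n(y)=f(Q(y))q_n(y)-\alpha_n(y).$$

For independent observations, Bahadur [1] estimated $R_n(y)$ at a fixed $y$. Kiefer [13] showed that the exact uniform rate is

$$b_n=n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4},$$

and Csörgő and Révész [5] treated densities that are not bounded away from zero.

For linear processes, pointwise results are due to Hesse [11] and Wu [15]. Wu also proved a uniform bound. It misses $b_n$ by a logarithmic factor, because a uniform law of the iterated logarithm (ULIL) for $\beta_n$ was not available; see Remark 6 of [15].

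Kulik [14] reached the rate $b_n$ under the additional condition

$$\sum_{k\ge i}c_k^2=O(i^{-2/\rho}(\log i)^{-3})\quad\text{for some }\rho\in(0,\tfrac12).\tag{1}$$

He splits $\beta_n$ into a martingale and a differentiable part. The ULIL for the latter comes from a Gaussian strong approximation, built by truncation and blocking along the lines of Berkes and Horváth [3]. The martingale part and the increments are handled separately, using results of [15].

Our aim is to prove Kulik's theorem directly. We write the centered number of observations in an interval as a sum of martingales, one for each lag. Each has an exponential supermartingale, and convexity combines them into one inequality, valid for all sample sizes at once. The unbounded innovations enter through a random compensator which, up to a deterministic factor, is *the same for every interval*. It therefore needs no tail estimate: one application of the ergodic theorem controls it. Dyadic chaining then gives the ULIL and the increment bound together. Condition (1) is never used.

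The individual devices are known. The decomposition by lags and the coupling bound for its terms appear in Wu [15, 16]. Exponential bounds are combined over lags, for bounded martingale differences, by Dedecker, Merlevède, Peligrad and Utev [7]. Our supermartingale is of the self-normalized type studied by Bercu and Touati [2] and Delyon [9]; see Giraudo [10] for related work on the bounded law of the iterated logarithm. Letting its parameter run through a geometric sequence is the method of Darling and Robbins, called stitching in [12]. Chaining and the final inversion are classical. The contribution here is their combination through Lemma 3.1.

Below, $C$ is a finite constant and $K$ is an almost surely finite random variable. Both may change from line to line, but neither depends on $n$ or on the points, intervals and indices being considered. We put $\lambda_n=(n^{-1}\log\log n)^{1/2}$, so that $b_n=(\lambda_n\log n)^{1/2}$.

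## 2. Results

We suppose that

$$\sigma^2:=\mathrm E\epsilon^2<\infty\tag{2}$$

and that $\epsilon$ has a density $f_\epsilon$ such that, for some $L\ge1$ and all $x,x'$,

$$f_\epsilon(x)\le L,\qquad |f_\epsilon(x)-f_\epsilon(x')|\le L|x-x'|.\tag{3}$$

**Theorem 2.1.** *Assume (2) and (3). If $B\subset(0,1)$ and $\inf_{y\in B}f(Q(y))>0$, then*

$$\sup_{y\in B}|f(Q(y))q_n(y)-\alpha_n(y)|=O_{a.s.}(n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}).$$

With $B=(a,b)$, this contains Theorem 2.1 of [14]. That theorem assumes (1), a moment of order $\alpha\ge2$, and boundedness of $f_\epsilon$, $f'_\epsilon$ and $f''_\epsilon$. For $c_k\sim k^{-\tau}$, condition (1) requires $\tau>5/2$, whereas $\tau>1$ is enough here.

The same estimates give the weighted representation on all of $(0,1)$. We need two conditions of Csörgő–Révész type:

(C1) $f(x)>0$ whenever $0<F(x)<1$;

(C2) as $y\downarrow0$, $f(Q(y))\sim y^{\gamma_1}L_1(1/y)$ and $f(Q(1-y))\sim y^{\gamma_2}L_2(1/y)$, where $\gamma_1,\gamma_2\ge1$ and $L_1,L_2$ are slowly varying.

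**Theorem 2.2.** *Assume (2), (3), (C1) and (C2). Then $\gamma^*:=\max\{\gamma_1,\gamma_2\}\le3/2$ and, for every $\nu>\gamma^*$,*

$$\sup_{y\in(0,1)}(y(1-y))^\nu|f(Q(y))q_n(y)-\alpha_n(y)|=O_{a.s.}(b_n).$$

Every exponent admitted in Theorem 2.2 of [14] exceeds $2$, so that theorem follows as well. Here we read condition (CsR2) of [14] as (C1), as in [5], since a positive infimum of $f$ would contradict (C2).

## 3. Proof of Theorem 2.1

After shifting and rescaling the innovations, we may take $c_0=1$. Put $c=\sum_k|c_k|$, $\mathcal F_i=\sigma(\epsilon_i,\epsilon_{i-1},\dots)$ and $Y_i=X_i-\epsilon_i$. Since $f(x)=\mathrm Ef_\epsilon(x-Y_1)$, the density $f$ also satisfies (3).

Section 3.1 contains the exponential inequality, Section 3.2 the chaining, and Section 3.3 the passage to quantiles. We use three textbook facts.

- If $\xi$ is integrable, then $\mathrm E(\xi|\mathcal F_j)\to\mathrm E\xi$ almost surely as $j\to-\infty$ (backward martingale convergence and the zero–one law).
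- A nonnegative supermartingale with $M_0=1$ satisfies $P(\sup_nM_n>e^t)\le e^{-t}$ (Ville's inequality).
- The averages of an integrable stationary sequence are almost surely bounded (the ergodic theorem).

### 3.1. An exponential inequality

For $I=(x,x']$ with $-\infty\le x<x'<\infty$, define

$$S_n(I)=\sum_{i=1}^n\bigl(1_{\{X_i\in I\}}-P(X_i\in I)\bigr),\qquad h(I)=\min\{1,x'-x\}.$$

Further, let

$$v_j=L^2(1+3\sigma^2+\epsilon_j^2),\qquad T_n=\sum_{i=1}^n\sum_{k=0}^\infty|c_k|v_{i-k}.$$

The inner sums form an integrable stationary sequence, so

$$T_n\le Kn\qquad\text{for all }n.\tag{4}$$

**Lemma 3.1.** *For $I$ as above and $|\theta|\le1$, let*

$$Z(I,\theta)=\sup_{n\ge0}\bigl(\theta S_n(I)-\theta^2h(I)T_n\bigr).$$

*Then $\mathrm E\exp(Z(I,\theta)/(2c))\le2$.*

**Proof.** Write $h=h(I)$ and $g(z)=P(\epsilon+z\in I)$. Then $g'(z)=f_\epsilon(x-z)-f_\epsilon(x'-z)$, where $f_\epsilon(-\infty)=0$. By (3),

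$$0\le g\le Lh,\qquad |g'|\le Lh.\tag{5}$$

Telescoping gives, almost surely,

$$S_n(I)=\sum_{k=0}^\infty\sum_{i=1}^nD_{i,k},\qquad D_{i,k}=P(X_i\in I|\mathcal F_{i-k})-P(X_i\in I|\mathcal F_{i-k-1}).$$

For $k\ge1$, let $Y_i'$ be $Y_i$ with $\epsilon_{i-k}$ replaced by an independent copy. Since $P(X_i\in I|\mathcal F_{i-1})=g(Y_i)$, we have

$$|D_{i,k}|=\bigl|\mathrm E\bigl(g(Y_i)-g(Y_i')\bigm|\mathcal F_{i-k}\bigr)\bigr|\le Lh|c_k|(|\epsilon_{i-k}|+\sigma).\tag{6}$$

We may thus discard the lags with $c_k=0$. For the others, put $d_{i,k}=D_{i,k}/|c_k|$. We claim that

$$\mathrm E\bigl(\exp(\theta d_{i,k}-\theta^2hv_{i-k})\bigm|\mathcal F_{i-k-1}\bigr)\le1.\tag{7}$$

Abbreviate $d=d_{i,k}$ and $\mathrm E'=\mathrm E(\,\cdot\,|\mathcal F_{i-k-1})$, so that $\mathrm E'd=0$.

If $k=0$, then $|d|\le1$ and $\mathrm E'd^2\le g(Y_i)\le Lh$. As $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathrm E'e^{\theta d}\le e^{\theta^2Lh}$. This gives (7), because $v_i\ge L$.

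If $k\ge1$, we use

$$e^{z-z^2/2}\le1+z+z^2/2,\qquad z\in\mathbb R.$$

For $z\ge0$ this follows from $z-z^2/2\le\log(1+z)$, and for $z\le0$ from $e^z\le1+z+z^2/2$. Taking $z=\theta d$ gives $\mathrm E'\exp(\theta d-\theta^2d^2/2)\le\exp(\theta^2\mathrm E'd^2/2)$. This implies (7), since by (6)

$$\tfrac12(d^2+\mathrm E'd^2)\le L^2h^2(\epsilon_{i-k}^2+3\sigma^2)\le hv_{i-k}.$$

Now let

$$Z_k=\sup_{n\ge0}\sum_{i=1}^n(\theta d_{i,k}-\theta^2hv_{i-k})\ge0 .$$

By (7), the exponentials of these partial sums form a supermartingale with respect to $(\mathcal F_{n-k})_{n\ge0}$. Hence $P(Z_k>t)\le e^{-t}$, and so $\mathrm Ee^{Z_k/2}\le2$. Finally, $Z(I,\theta)\le\sum_k|c_k|Z_k$, and Jensen's inequality yields

$$\mathrm E\exp\Bigl(\frac{Z(I,\theta)}{2c}\Bigr)\le\sum_k\frac{|c_k|}{c}\,\mathrm Ee^{Z_k/2}\le2.\qquad\square$$

### 3.2. The law of the iterated logarithm and increments

**Proposition 3.2.** *Almost surely, for all $n\ge16$, $1\le A\le n$ and $x,x'\in[-A,A]$,*

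$$|\beta_n(x)|\le K(\log A+\log\log n)^{1/2},\tag{8}$$

$$|\beta_n(x)-\beta_n(x')|\le K(|x-x'|\log n)^{1/2}+Kn^{-1/2}(\log n)^2.\tag{9}$$

**Proof.** For $l\in\mathbb Z$, define the *cells of level $j$* by

$$I_{0,l}=(-\infty,l],\qquad I_{j,l}=((l-1)2^{-j},l2^{-j}],\quad j\ge1.$$

Thus $h(I_{j,l})=2^{-j}$. Put $p_{j,l,m}=(j+2)(|l|+1)(m+1)$. By Lemma 3.1, the series

$$\sum_{j,m\ge0}\ \sum_{l\in\mathbb Z}\ \sum_{\pm}\ p_{j,l,m}^{-2}\exp\bigl(Z(I_{j,l},\pm2^{-m})/(2c)\bigr)$$

has finite expectation, so its terms are almost surely bounded. Taking logarithms, we find $Z(I_{j,l},\pm2^{-m})\le K\log p_{j,l,m}$. Together with (4), this gives

$$|S_n(I_{j,l})|\le K\bigl(n2^{-j-m}+2^m\log p_{j,l,m}\bigr)\qquad\text{for all }n,j,l,m.\tag{10}$$

The rest of the argument is deterministic.

Fix $n$ and $A$, and let $J=\lceil\log_2n\rceil$ and $\ell=\log A+\log\log n\ge1$. Take a cell of level $j\le J$ whose right endpoint lies in $[-A-1,A+1]$. Let $m\ge0$ be the least integer with $4^m\ge n2^{-j}/(j+\ell)$. Then $m\le J$ and $|l|\le2^j(A+1)$, so $\log p_{j,l,m}\le C(j+\ell)$. Since $j+\ell\le C\log n$, inequality (10) gives

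$$|S_n(I_{j,l})|\le e_j:=K\bigl((n2^{-j}(j+\ell))^{1/2}+\log n\bigr).\tag{11}$$

For $|x|\le A$, let $x_j=2^{-j}\lfloor2^jx\rfloor$. Each interval $(x_{j-1},x_j]$ is empty or is a cell of level $j$. The remaining piece $(x_J,x]$ lies in the cell $I=(x_J,x_J+2^{-J}]$. As $nP(X_1\in I)\le L$, we have $-L\le S_n((x_J,x])\le S_n(I)+L$. Therefore, for $0\le r\le J$,

$$\begin{aligned}|\beta_n(x)-\beta_n(x_r)|&\le n^{-1/2}\Bigl(\sum_{j=r+1}^Je_j+e_J+L\Bigr)\\&\le K(2^{-r}(r+\ell))^{1/2}+Kn^{-1/2}(\log n)^2.\end{aligned}\tag{12}$$

Taking $r=0$ and adding $|\beta_n(x_0)|\le n^{-1/2}e_0$ proves (8).

If $|x-x'|>1/2$, then (9) follows from (8). Otherwise, take the largest $r\in\{1,\dots,J\}$ with $|x-x'|\le2^{-r}$, so that $2^{-r}\le2|x-x'|+1/n$. The points $x_r$ and $x_r'$ coincide or are the endpoints of a cell of level $r$. Applying (11) to that cell, and (12) to $x$ and $x'$, proves (9). $\square$

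### 3.3. Conclusion of the proof of Theorem 2.1

For $i>j$, the difference $X_i-X_j$ is $\epsilon_i$ plus an $\mathcal F_{i-1}$-measurable variable. So there are almost surely no ties, and $|F_n(Q_n(y))-y|\le1/n$ for all $y$.

Put $\Delta_{n,y}=Q_n(y)-Q(y)$ and

$$\tau_{n,y}=n^{1/2}\bigl(F(Q_n(y))-y-f(Q(y))\Delta_{n,y}\bigr).$$

Since $f$ is Lipschitz, $|\tau_{n,y}|\le Ln^{1/2}\Delta_{n,y}^2$. By the definitions,

$$R_n(y)=\beta_n(Q_n(y))-\beta_n(Q(y))+\tau_{n,y}-n^{1/2}\bigl(F_n(Q_n(y))-y\bigr).$$

Hence, whenever $Q(y),Q_n(y)\in[-n,n]$, inequality (9) gives

$$|R_n(y)|\le K(|\Delta_{n,y}|\log n)^{1/2}+Kn^{-1/2}(\log n)^2+|\tau_{n,y}|.\tag{13}$$

It remains to bound $\Delta_{n,y}$. Let $\mu=\inf_{y\in B}f(Q(y))$ and $\delta=\mu/(2L)$. For $y\in B$, we have $f\ge\mu/2$ on $[Q(y)-\delta,Q(y)+\delta]$. Each of these intervals has probability at least $\mu\delta$, so they all lie in a fixed interval $[-A,A]$.

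By (8), there is a finite random $K_0$ such that $|F_n-F|<K_0\lambda_n$ on $[-A,A]$ for large $n$. Put $s_n=2K_0\lambda_n/\mu$. Once also $s_n\le\delta$, we have for all $y\in B$

$$F_n(Q(y)+s_n)>y+\mu s_n/2-K_0\lambda_n=y,$$

and likewise $F_n(Q(y)-s_n)<y$. Thus $|\Delta_{n,y}|\le s_n$. For large $n$, (13) now yields

$$\sup_{y\in B}|R_n(y)|\le K\bigl((\lambda_n\log n)^{1/2}+n^{-1/2}(\log n)^2+n^{1/2}\lambda_n^2\bigr)\le Kb_n.\qquad\square$$

## 4. Proof of Theorem 2.2

Write $t=\min\{y,1-y\}$ and $\varphi=f\circ Q$. By (C1), $\varphi$ is continuous and positive on $(0,1)$, and $Q'=1/\varphi$.

A slowly varying function $L_i$ satisfies $L_i(sx)/L_i(x)\to1$ as $x\to\infty$, locally uniformly in $s>0$, and $L_i(x)=x^{o(1)}$ ([4], Theorem 1.2.1 and Proposition 1.3.6). So (C2) gives, for every $\eta>0$,

$$C_\eta^{-1}t^{\gamma^*+\eta}\le\varphi(y)\le C_\eta t^{1-\eta},\qquad \varphi(y)\le C\varphi(w)\quad\text{if }|w-y|\le t/2.\tag{14}$$

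We have $\mathrm EX_1^2<\infty$ and, by the ergodic theorem, $n^{-1}\sum_{i\le n}X_i^2\le K$. Chebyshev's inequality, applied to $F$ and to $F_n$, shows that

$$|Q(y)|\le Ct^{-1/2},\qquad |Q_n(y)|\le Kt^{-1/2}.\tag{15}$$

In particular, for every $\eta>0$ and small $y$,

$$y^{1-\gamma_1+\eta}\le\int_y^{2y}\frac{\mathrm dw}{\varphi(w)}=Q(2y)-Q(y)\le Cy^{-1/2}.$$

Thus $\gamma_1\le3/2$, and in the same way $\gamma_2\le3/2$.

Let $\delta_n=n^{-1/2}\log n$, and fix $\kappa$ with $\max\{\gamma^*,\nu/2\}<\kappa<\nu$. Since $y(1-y)\le t$, it suffices to bound $t^\nu|R_n(y)|$ for large $n$.

*The range $t\ge\delta_n$.* Put $u=F(Q_n(y))$. By (15), we may apply (8) with $A=Kt^{-1/2}\le n$, obtaining

$$|u-y|\le n^{-1}+n^{-1/2}|\beta_n(Q_n(y))|\le Kn^{-1/2}(\log(1/t)+\log\log n)^{1/2}.\tag{16}$$

The right-hand side is at most $K(n^{-1}\log n)^{1/2}$, which is below $\delta_n/2\le t/2$ for large $n$. Hence $u\in(0,1)$ and $Q_n(y)=Q(u)$. By (14),

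$$\varphi(y)|\Delta_{n,y}|=\Bigl|\int_y^u\frac{\varphi(y)}{\varphi(w)}\,\mathrm dw\Bigr|\le C|u-y|.$$

Combining this with (14) and (16), we get $|\Delta_{n,y}|\le K\lambda_nt^{-\kappa}$ and $|\tau_{n,y}|\le K(\log n)^{1/2}$. Recall also that $|\tau_{n,y}|\le Ln^{1/2}\Delta_{n,y}^2$. As $\min\{1,z\}\le z^{\nu/(2\kappa)}$ for $z>0$,

$$|\tau_{n,y}|\le K\log n\cdot\min\{1,n^{-1/2}t^{-2\kappa}\}\le Kt^{-\nu}n^{-\nu/(4\kappa)}\log n .$$

Since $\nu>\kappa$, inequality (13) gives

$$t^\nu|R_n(y)|\le K\bigl(t^{\nu-\kappa/2}b_n+n^{-1/2}(\log n)^2+n^{-\nu/(4\kappa)}\log n\bigr)\le Kb_n.$$

*The range $t<\delta_n$.* If $y<\delta_n$, then monotonicity, (8) and (15) give

$$|\alpha_n(y)|\le n^{1/2}\bigl(F_n(Q(\delta_n))+\delta_n\bigr)\le|\beta_n(Q(\delta_n))|+2\log n\le K\log n.$$

The same bound holds for $y>1-\delta_n$, on using $1-F_n$. By (14) and (15), $\varphi(y)|q_n(y)|\le Kn^{1/2}t^{1/2-\eta}$, where we choose $\eta=(\nu-1)/2>0$. Consequently,

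$$t^\nu|R_n(y)|\le K\bigl(\delta_n^\nu\log n+n^{1/2}\delta_n^{1+\nu/2}\bigr)=o(b_n),$$

because $\nu>1$. $\square$

## 5. Remarks

***Remark 5.1.*** Theorem 2.1 extends to innovations with infinite variance. In place of (2), suppose that $\mathrm E|\epsilon|^\alpha<\infty$ and $\sum_k|c_k|^{\alpha/2}<\infty$ for some $\alpha\in(0,2]$. Let $\epsilon'$ be an independent copy of $\epsilon$, and put

$$w_k=|c_k|^{\alpha/2},\qquad M=\mathrm E|\epsilon-\epsilon'|^\alpha,\qquad \xi_k(z)=\mathrm E\min\{1,|c_k||z-\epsilon'|\}.$$

By (5), the right-hand side of (6) may be replaced by $Lh\,\xi_k(\epsilon_{i-k})$. Moreover, $\mathrm E\xi_k(\epsilon)^2\le Mw_k^2$.

Now use the weights $w_k$ instead of $|c_k|$ in $c$, $d_{i,k}$ and $T_n$, omitting the lags with $c_k=0$, and replace $v_{i-k}$ by

$$L^2\bigl(1+M+\xi_k(\epsilon_{i-k})^2/w_k^2\bigr).$$

These variables have bounded means, so (4) and Lemma 3.1 hold with the same proofs. Sections 3.2 and 3.3 make no other use of (2). In particular, the rate $b_n$ holds under the hypotheses of Theorem 2 of Wu [15], which removes the loss noted in his Remark 6.

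***Remark 5.2.*** General limit theorems obtained after [14] suggest other routes to the ULIL. Dedecker, Merlevède and Rio [8] prove a strong approximation for the empirical process under polynomial decay of certain dependence coefficients. Cuny [6] proves a compact law of the iterated logarithm in 2-smooth Banach spaces under Hannan's condition, also by summing maximal inequalities over lags; it is a natural tool for the differentiable part of $\beta_n$. Both theorems identify the set of limit points, which (8) does not. However, their proofs are considerably longer, and the increments of $\beta_n$ would still need a separate argument. Theorem 2.1 requires only the upper bounds (8) and (9).
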